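\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\setS}{\mathscr{S}}
\newcommand{\Cx}{\mathrm{conv}}
\newcommand{\diff}{\,\mathrm{d}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Generic clustering at vertices in self-attention dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study self-attention dynamics with identity value matrix. For a positive definite query-key matrix, Geshkovski, Letrouit, Polyanskiy and Rigollet proved that each rescaled token converges to the boundary of a convex polytope or to the origin, and conjectured that for almost all inputs the limits are vertices. We prove this conjecture for every nonzero symmetric query-key matrix, of any rank and signature. In every dimension, on an open set of inputs of full measure, the self-attention matrix converges doubly exponentially fast to a Boolean projection whose rank is the number of vertices. We find the exact rate at which the tokens converge and determine all generic limits. An example shows that without symmetry tokens need not converge. The main tool is Liouville's formula: a token that divides its attention between two clusters expands volume faster than the flow can accommodate.
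\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
{\small\tableofcontents}

\part{Introduction and main results}

\section{Introduction}

A Transformer \cite{V17} passes a sequence of vectors, called tokens, through a stack of layers in which they interact by self-attention. When depth is treated as time and the weights are shared between layers, the tokens become a system of interacting particles \cite{SABP22,GLPR23}. The geometry of deep representations is then a question about the long-time behavior of this system.

We consider $n\geq2$ tokens in $\R^d$ and the value matrix $V=I_d$. The dynamics read
\begin{equation}\label{e:x}
\dot x_i(t)=\sum_{j=1}^nP_{ij}(t)x_j(t),\qquad
P_{ij}(t):=\frac{e^{b(x_i(t),x_j(t))}}{\sum_{k=1}^ne^{b(x_i(t),x_k(t))}}.
\end{equation}
Here $P(t)$ is the \emph{self-attention matrix}, and the query and key matrices $Q,K$ enter through
\[
b(x,y):=\langle Qx,Ky\rangle=\langle x,By\rangle,\qquad B:=Q^\top K.
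\]
The case $V=\lambda I_d$ with $\lambda>0$ differs only by a change of time scale. As in \cite{GLPR23}, we pass to the \emph{rescaled tokens} $z_i(t):=e^{-t}x_i(t)$, which solve
\begin{equation}\label{e:z}
\dot z_i=\mu_i-z_i,\qquad \mu_i:=\sum_{j=1}^nP_{ij}z_j.
\end{equation}
Their convex hull decreases to a convex polytope $\K$ as $t\to+\infty$.

Geshkovski, Letrouit, Polyanskiy and Rigollet \cite[Theorem 3.1]{GLPR23} proved that if $B$ is symmetric positive definite, then every $z_i(t)$ converges to a point of $\partial\K\cup\{0\}$. They left four questions open. Are the limits vertices of $\K$ for almost all initial sequences, as they conjecture after that theorem? How fast is the convergence \cite[Remark 3.3]{GLPR23}? Does $P(t)$ generically converge to a Boolean matrix whose rank counts the clusters, as it does when $d=1$ \cite[Theorem 2.1 and Remark 7.9]{GLPR23}? Is positive definiteness needed \cite[Section 12.1]{GLPR23}? Our goal is to answer all four questions within the class of symmetric matrices $B$.

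\subsection{Organization of the paper and summary of contributions}
The results are stated in Part 1 and proved in Part 2. Table~\ref{tab} compares them with those of \cite{GLPR23}.
\smallskip

\noindent{\it (i)} {\bf Section~\ref{s:main}} contains the main theorem. For any nonzero symmetric $B$ and almost any initial sequence, each token ends up attending to a single \emph{leader}, and the leaders converge to the distinct vertices of $\K$. The trajectories are described up to a doubly exponentially small error.
\smallskip

\noindent{\it (ii)} In {\bf Section~\ref{s:which}} we determine which limits occur. We deduce the possible numbers of clusters from the signature of $B$.
\smallskip

\noindent{\it (iii)} In {\bf Section~\ref{s:sym}} we show that symmetry cannot be dropped from \cite[Theorem 3.1]{GLPR23}: a token can rotate forever even though $B+B^\top\succ0$.

\begin{table}[h]
\centering\small
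\begin{tabular}{l|l|l}
 & \cite{GLPR23} (all inputs) & Theorem~\ref{t:main} (almost all inputs)\\
\midrule
$Q^\top K$ & positive definite & symmetric, nonzero\\
Limit of $z_i(t)$ & in $\partial\K\cup\{0\}$ & a vertex of $\K$\\
Rate for $z_i(t)$ & none & $e^{-t}$, exact for non-leaders\\
Limit of $P(t)$ & $d=1$, distinct tokens & every $d$
\end{tabular}
\medskip
\caption{Results for $V=I_d$. For arbitrary inputs, see Proposition~\ref{p:all}.}\label{tab}
\end{table}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $|E|$ is the Lebesgue measure of a set $E$. A sequence $X=(x_1,\dots,x_n)$ is identified with the $n\times d$ matrix having these rows, and $P_i$ is the $i$-th row of $P$.

We write $u\gtrsim v$ if there is $c>0$ such that $u(t)\geq cv(t)$ for all large $t$. A function of $t$ is \emph{negligible} if it is $O(e^{-ce^t})$ for some $c>0$. This property is preserved by multiplication by $e^{Ct}$ and by integration over $[t,+\infty)$. Unless stated otherwise, the constants $c,C>0$ may depend on the trajectory and change from line to line.

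\subsection{Related work}

\subsubsection{Hardmax attention}
The closest results on vertices concern discrete-time models in which the softmax is replaced by an argmax. For $B\succ0$, Alcalde, Fantuzzi and Zuazua \cite{AFZ25} show that tokens converge to leaders or to particular convex combinations of leaders. Alcalde, Geshkovski and Ruiz-Balet \cite[Theorem 4.2]{AGR26} obtain exponential convergence to vertices. They assume that $B\succ0$, that each vertex of the initial convex hull strictly prefers itself to the other vertices, and that no token starts at a tie. They also treat $B\preceq0$, and prove metastability for a stochastic model at fixed temperature. Our results show that the softmax dynamics \eqref{e:x} reach a configuration of this strict kind by themselves, from almost every input.

\subsubsection{Softmax attention in Euclidean space}
Castin, Ablin, Carrillo and Peyr\'e \cite{CACP25} study the mean-field equation and its Gaussian solutions. Pham et al.\ \cite{P25} give conditions for tokens to collapse or diverge. We use their observation \cite[Theorem 3.1]{P25} that $b(x_i-x_j,x_i-x_j)$ is non-decreasing when $B$ is symmetric, which extends \cite[Lemma 7.2]{GLPR23}. From \cite{GLPR23} we also take the shrinking of the convex hull and the use of $b(z_i,z_i)$ as a Lyapunov function. These facts are reproved below in the form we need.

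\subsubsection{Almost everywhere convergence}
For tokens constrained to a sphere, generic clustering follows from a gradient structure and the instability of saddle points \cite{GLPR25,CRMB24}. That approach does not apply directly to \eqref{e:z}, which is non-autonomous and becomes discontinuous as $t\to+\infty$. We use the divergence of the vector field instead, an idea familiar in control theory from the work of Rantzer \cite{R01}. One step also adapts the classical cone argument behind the center-stable manifold theorem \cite{S87}.

\section{Clustering toward vertices and Boolean attention}\label{s:main}

The limits of the self-attention matrix are indexed by the following objects.

\begin{definition}
An \emph{assignment} is a map $\sigma:[n]\to[n]$ with $\sigma\circ\sigma=\sigma$. Its matrix $\Pi_\sigma$ has entry $(i,j)$ equal to $1$ if $j=\sigma(i)$, and to $0$ otherwise. We denote by $\Omega_\sigma\subset(\R^d)^n$ the set of initial sequences for which $P(t)-\Pi_\sigma$ is negligible.
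\end{definition}

The matrix $\Pi_\sigma$ is a projection, and its rank is the number of fixed points of $\sigma$.

\begin{theorem}[Generic convergence to vertices]\label{t:main}
Suppose that $B=Q^\top K$ is symmetric and nonzero. Then the sets $\Omega_\sigma$ are open, and their union has full Lebesgue measure in $(\R^d)^n$. For any initial sequence in $\Omega_\sigma$, there are $w_1,\dots,w_n\in\R^d$ and $c>0$ such that, as $t\to+\infty$,
\begin{align}
P(t)&=\Pi_\sigma+O\big(e^{-ce^t}\big),\nonumber\\
z_i(t)&=w_{\sigma(i)}+e^{-t}\big(w_i-w_{\sigma(i)}\big)+O\big(e^{-ce^t}\big),\qquad i\in[n].\label{e:exp}
\end{align}
The points $w_\ell$ with $\sigma(\ell)=\ell$ are pairwise distinct and are exactly the vertices of $\K$. Moreover $w_i\neq w_{\sigma(i)}$ whenever $i\neq\sigma(i)$.
\end{theorem}

Thus every token converges to a vertex, and the rank of $\lim P(t)$ equals the number of clusters. One token in each cluster converges doubly exponentially fast. The others converge at the exact rate $e^{-t}$.

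The proof occupies Sections~\ref{s:prelim}--\ref{s:proof}, and its mechanism is as follows. A bounded set of inputs is carried at time $T$ into a set of volume $O(e^{ndT})$. On the other hand, a token that divides its attention between two clusters contributes about $e^{2t}$ to the divergence of the vector field, and the negative contributions to the divergence are bounded. For almost every input, such division is therefore very rare. It follows that the tokens which follow no leader, if there are any, nearly decouple from the rest. We then find a leader among them, which is a contradiction.

\begin{remark}[Exceptional inputs]
A null set has to be excluded. For $d=1$, $B=1$ and initial tokens $(-1,0,1)$, the middle token stays at the midpoint of the nondegenerate segment $\K$ and attends equally to all three tokens. The assumption $B\neq0$ is needed too, since otherwise $P_{ij}\equiv1/n$.
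\end{remark}

For arbitrary inputs we have the following statement, which contains \cite[Theorem 3.1]{GLPR23}.

\begin{proposition}[All initial sequences]\label{p:all}
Suppose that $B$ is symmetric. For any initial sequence and any $i\in[n]$, all accumulation points of $z_i(t)$ lie in
\[
\setS:=\Big\{p\in\K\colon b(p,p)=\max_{y\in\K}b(p,y)\Big\}\subset\partial\K\cup\ker B.
\]
If $B$ is definite, then $\setS$ is finite and $z_i(t)$ converges.
\end{proposition}

\section{Which clusters occur}\label{s:which}

We next describe the sequences $W=(w_1,\dots,w_n)$ that can appear in \eqref{e:exp}.

\begin{definition}\label{d:adm}
Given an assignment $\sigma$, let $\mathcal A_\sigma$ be the open set of $W\in(\R^d)^n$ such that
\begin{equation}\label{e:adm}
b(w_\ell,w_\ell-w_k)>0\quad\text{whenever }\sigma(\ell)=\ell,\ k\neq\ell\text{ and }\sigma(k)\in\{\ell,k\}.
\end{equation}
\end{definition}

In words, each leader strictly prefers itself to its followers and to the other leaders.

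\begin{theorem}[Classification of generic limits]\label{t:class}
Suppose that $B$ is symmetric and nonzero. For every assignment $\sigma$, the map $X(0)\mapsto W$ defined by \eqref{e:exp} is a $C^1$ diffeomorphism from $\Omega_\sigma$ onto $\mathcal A_\sigma$.
\end{theorem}

In particular, a generic input can be recovered from the first two terms of \eqref{e:exp}. We can also count the clusters.

\begin{corollary}[Number of clusters]\label{c:count}
Suppose that $B$ is symmetric and nonzero, and let $\sigma$ be an assignment with $m$ fixed points.
\begin{enumerate}[(i)]
\item If $B\preceq0$, then $\Omega_\sigma\neq\emptyset$ if and only if $m=1$.
\item If $B\succeq0$ has rank one, then $\Omega_\sigma\neq\emptyset$ if and only if $m\leq2$.
\item In all other cases, $\Omega_\sigma\neq\emptyset$.
\end{enumerate}
\end{corollary}

In case (iii), every limiting rank from $1$ to $n$ occurs on a nonempty open set. The low ranks observed in \cite{GLPR23} therefore reflect the distribution of the inputs, and do not hold almost everywhere.

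\section{The role of symmetry}\label{s:sym}

The experiments in \cite[Section 12.1]{GLPR23} show clustering for random non-symmetric $B$. No such result holds for all inputs, even when the quadratic form of $B$ is positive definite.

\begin{proposition}[A token that never settles]\label{p:cycle}
For $d=4$ and $n=11$, there are a matrix $B$ with $B+B^\top\succ0$ and a sequence of pairwise distinct initial tokens such that $z_{11}(t)$ does not converge.
\end{proposition}

The construction, given in Section~\ref{s:cycle}, is modeled on the cycling of best-response dynamics in game theory \cite{Sh64,GH95}.

\part{Proofs}

\section{Monotonicity and volume}\label{s:prelim}

We often differentiate a maximum or a minimum of finitely many $C^1$ functions. Such a function is locally Lipschitz, and at almost every time its derivative is that of any function attaining the extremum. Differential inequalities are understood almost everywhere.

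The vector field $\mathcal X$ of \eqref{e:x} is smooth and satisfies $\max_i\|\mathcal X_i(X)\|\leq\max_i\|x_i\|$. It thus generates a global flow of diffeomorphisms $\Phi_t$, and
\begin{equation}\label{e:ball}
\Phi_t(\mathbb B_M)\subset\mathbb B_{Me^t}\quad\text{for }t\geq0,\qquad\text{where }\mathbb B_M:=\{X\colon\max_i\|x_i\|\leq M\}.
\end{equation}
In particular $z_i$ and $\dot z_i$ are bounded. By \eqref{e:z}, $\max_i\varphi(z_i(t))$ is non-increasing for every linear form $\varphi$. Hence $\Cx\{z_i(t)\}_{i\in[n]}$ decreases, and converges in the Hausdorff distance to a compact set $\K$. For any accumulation point $(\bar z_i)_{i\in[n]}$ of the trajectory we have $\K=\Cx\{\bar z_i\}_{i\in[n]}$, so $\K$ is a polytope.

So far $B$ was arbitrary. From here to the end of Section~\ref{s:proof}, it is symmetric.

\subsection{Two monotone quantities}
Set
\[
S_{ij}:=b(x_i,x_j),\qquad a_i:=\tfrac12b(x_i,x_i),\qquad D_{ij}:=\tfrac12b(x_i-x_j,x_i-x_j).
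\]
These quantities are $O(e^{2t})$, may have either sign, and satisfy
\begin{equation}\label{e:S}
S_{ij}=a_i+a_j-D_{ij}.
\end{equation}

\begin{lemma}\label{l:id}
For all $i,j\in[n]$,
\begin{align}
\dot a_i&=a_i+\sum_kP_{ik}(a_k-D_{ik}),\label{e:a}\\
\dot D_{ij}&=\sum_k(P_{ik}-P_{jk})(D_{jk}-D_{ik})\geq\|P_i-P_j\|^2.\label{e:D}
\end{align}
In particular $D_{ij}(t)\geq-2\|B\|M^2$ for all $t\geq0$ if $X(0)\in\mathbb B_M$.
\end{lemma}

\begin{proof}
By symmetry of $b$, we have $\dot a_i=\sum_kP_{ik}S_{ik}$ and $\dot D_{ij}=\sum_k(P_{ik}-P_{jk})(S_{ik}-S_{jk})$. The first identity gives \eqref{e:a}. Up to terms independent of $k$, the difference $S_{ik}-S_{jk}$ equals both $D_{jk}-D_{ik}$ and $\log P_{ik}-\log P_{jk}$. Such terms do not contribute to the sum. Finally, $(p-q)(\log p-\log q)\geq(p-q)^2$ for $p,q\in(0,1]$.
\end{proof}

\begin{lemma}\label{l:level}
For each $i\in[n]$, the limit $\alpha_i:=\lim_{t\to+\infty}e^{-2t}a_i(t)$ exists, and
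\[
a_i(t)\leq\alpha_ie^{2t}+\tfrac12\log n\quad\text{for }t\geq0.
\]
Moreover $g_i:=\max_jb(z_i,z_j-z_i)\geq0$ tends to $0$.
\end{lemma}

\begin{proof}
We have
\[
\dot a_i=\sum_jP_{ij}S_{ij}=\log\sum_je^{S_{ij}}+\sum_jP_{ij}\log P_{ij}\geq\max_jS_{ij}-\log n.
\]
Hence the bounded function $e^{-2t}(a_i-\frac12\log n)$ has derivative at least $g_i$. It increases to a limit $\alpha_i$, and $g_i$ is integrable. Being Lipschitz, $g_i$ tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:all}]
Since $g_i\to0$, every accumulation point of $z_i$ lies in $\setS$. If $p\in\setS$ and $Bp\neq0$, then $p$ maximizes a nonzero linear form on $\K$, so $p\in\partial\K$. If $p,p'\in\setS$ lie in the relative interior of the same face of $\K$, then $b(p,\cdot)$ and $b(p',\cdot)$ are constant on that face, so $b(p-p',p-p')=0$. For definite $B$ this forces $p=p'$, and $\setS$ is finite. The set of accumulation points of $z_i$ is connected, so it is then a single point.
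\end{proof}

\subsection{The volume of divided attention}
The extent to which tokens divide their attention between distant tokens is measured by
\[
\Theta:=\sum_{i,j,k}P_{ij}P_{ik}\max(D_{jk},0).
\]

\begin{proposition}\label{p:vol}
The following hold.
\begin{enumerate}[(a)]
\item For almost every initial sequence, $\int_0^T\Theta(t)\diff t=O(T)$ as $T\to+\infty$.
\item If $E\subset(\R^d)^n$ is compact and $T\mapsto|\Phi_T(E)|$ is negligible, then $|E|=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We compute the divergence of $\mathcal X$. The derivative of $\mathcal X_i=\sum_jP_{ij}x_j$ with respect to the score $S_{ij}$ is $P_{ij}(x_j-\mathcal X_i)$. Also $\nabla_{x_i}S_{ij}=Bx_j$ for $j\neq i$, while $\nabla_{x_i}S_{ii}=2Bx_i$. Therefore
\begin{equation}\label{e:div}
\operatorname{div}_{x_i}\mathcal X_i=dP_{ii}+\sum_jP_{ij}\,b(x_j-\mathcal X_i,x_j)+P_{ii}\,b(x_i-\mathcal X_i,x_i).
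\end{equation}
By \eqref{e:S}, the middle term equals
\[
\sum_{j,k}P_{ij}P_{ik}(S_{jj}-S_{jk})=\sum_{j,k}P_{ij}P_{ik}D_{jk}.
\]
The last term equals
\[
P_{ii}\sum_jP_{ij}(S_{ii}-S_{ij})=P_{ii}\Big(\log P_{ii}-\sum_jP_{ij}\log P_{ij}\Big)\geq P_{ii}\log P_{ii}\geq-1.
\]
By Lemma~\ref{l:id}, there is thus a constant $C_M$ such that $\operatorname{div}\mathcal X\geq\Theta-C_M$ along all forward trajectories starting in $\mathbb B_M$. For measurable $E\subset\mathbb B_M$, Liouville's formula gives
\begin{equation}\label{e:liou}
|\Phi_T(E)|\geq e^{-C_MT}\int_E\exp\Big(\int_0^T\Theta(\Phi_tX)\diff t\Big)\diff X.
\end{equation}
Since $\Theta\geq0$, this proves (b).

For (a), take $E=\mathbb B_M$. By \eqref{e:ball}, the left side of \eqref{e:liou} is at most $e^{ndT}|\mathbb B_M|$. By Markov's inequality, the subset of $\mathbb B_M$ on which $\int_0^T\Theta>(C_M+nd+1)T$ has measure at most $e^{-T}|\mathbb B_M|$. The Borel--Cantelli lemma gives the bound along integer $T$, hence for all $T$ by monotonicity. As $M$ is arbitrary, (a) follows.
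\end{proof}

We will use part (a) through a comparison lemma.

\begin{lemma}\label{l:ode}
Let $f\geq0$ be continuous with $\int_0^Tf=O(T)$, and set $\tilde f(t):=\int_t^{+\infty}e^{t-s}f(s)\diff s$.
\begin{enumerate}[(a)]
\item We have $\tilde f(t)=O(t)$ and $\liminf_{t\to+\infty}(f+\tilde f)(t)<+\infty$.
\item Let $\lambda\geq1$, and let $u$ be locally Lipschitz with $\dot u\geq\lambda u-Cf$ on $[0,+\infty)$. Then either $u\gtrsim e^{\lambda t}$, or $u\leq C\tilde f$ on $[0,+\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\tilde f(t)\leq\sum_{m\geq0}e^{-m}\int_0^{t+m+1}f=O(t)$. Since $\tilde f'=\tilde f-f$, also $\int_0^T\tilde f\leq\int_0^Tf+\tilde f(T)=O(T)$. This gives (a).

For (b), the function $e^{-\lambda t}u(t)-C\int_t^{+\infty}e^{-\lambda s}f(s)\diff s$ is non-decreasing. If it is positive at some time, the first alternative holds. Otherwise the second one does.
\end{proof}

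\section{Leaders and coalitions}\label{s:lead}

In this section and the next we also assume $B\neq0$. The following notions refer to a given trajectory.

\begin{definition}\label{d:coal}
A nonempty set $L\subset[n]$ is a \emph{coalition} if $a_i-a_j$ is bounded for all $i,j\in L$, and
\begin{equation}\label{e:closed}
S_{ii}-S_{ik}\gtrsim e^t\qquad\text{for all }i\in L,\ k\notin L.
\end{equation}
An index $\ell$ is a \emph{leader} if $\{\ell\}$ is a coalition.
\end{definition}

Condition \eqref{e:closed} implies that $P_{ik}$ is negligible for $i\in L$ and $k\notin L$.

\subsection{Results about leaders}
Let $\ell$ be a leader. Then $\dot z_\ell$ is negligible, so $z_\ell$ has a limit $v_\ell$, and $x_\ell-e^tv_\ell$ is negligible. We define the set of its \emph{followers}, which contains $\ell$, by
\[
\F_\ell:=\{i\in[n]\colon z_i(t)\to v_\ell\}.
\]

\begin{lemma}\label{l:leader}
Let $\ell$ be a leader.
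\begin{enumerate}[(a)]
\item For $k\neq\ell$, we have $b(v_\ell,x_\ell-x_k)\gtrsim1+\|x_\ell-x_k\|$.
\item For $i\in\F_\ell$, the function $1-P_{i\ell}$ is negligible.
\item For $j\in\F_\ell$ and $k\notin\F_\ell$, we have $b(v_\ell,v_\ell-z_k)\gtrsim1$ and $D_{jk}\gtrsim e^{2t}$.
\item For $i\notin\F_\ell$, we have $\sum_{k\notin\F_\ell}P_{ik}\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=v_\ell$ and $y_k=x_k-e^tv$. Then $\dot y_k=\sum_jP_{kj}y_j$, and $y_\ell$ is negligible.
\smallskip

(a) Up to a negligible term, $S_{\ell\ell}-S_{\ell k}$ equals $-e^tb(v,y_k)$. We can thus choose $c_0>0$, and then $t_0$, such that
\[
-b(v,y_k(t_0))\geq4c_0\quad\text{for }k\neq\ell,\qquad(\|Bv\|+1)\int_{t_0}^{+\infty}\|y_\ell\|\diff t\leq c_0.
\]
Let $\psi(y):=-b(v,y)-\kappa\|y\|$, with $\kappa\in(0,1]$ so small that $\psi(y_k(t_0))\geq3c_0$ for all $k\neq\ell$. By the triangle inequality,
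\[
\frac{\diff}{\diff t}\psi(y_k)\geq\psi(\dot y_k)\geq\sum_jP_{kj}\psi(y_j).
\]
As long as $\psi(y_j)\geq0$ for all $j\neq\ell$, the right side is at least $-(\|Bv\|+1)\|y_\ell\|$. By continuity, $\psi(y_k)\geq2c_0$ for all $t\geq t_0$ and $k\neq\ell$. Since $y_\ell\to0$, we obtain for large $t$
\begin{equation}\label{e:cone}
b(v,x_\ell-x_k)\geq c_0+\kappa\|x_\ell-x_k\|,\qquad k\neq\ell.
\end{equation}

(b) Put $\eta:=\kappa/\|B\|$. If $t$ is large and $\|z_i(t)-v\|\leq\eta$, then \eqref{e:cone} gives
\begin{equation}\label{e:gap}
S_{i\ell}-S_{ik}=e^tb(z_i,x_\ell-x_k)\geq c_0e^t,\qquad k\neq\ell.
\end{equation}
This proves (b).
\smallskip

(c) Whenever \eqref{e:gap} holds, $\|\mu_i-v\|$ is bounded by a fixed negligible function. By \eqref{e:z}, a token lying within distance $\eta$ of $v$ at a sufficiently large time stays there and converges to $v$. Hence, for $k\notin\F_\ell$, we have $\|z_k-v\|>\eta$ for all large $t$. Dividing \eqref{e:cone} by $e^t$ gives $b(v,v-z_k)\geq\kappa\eta-o(1)$. For $j\in\F_\ell$, Lemma~\ref{l:level} then yields
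\[
2e^{-2t}D_{jk}=b(z_j,z_j-z_k)-b(z_k,z_j-z_k)\geq b(v,v-z_k)-g_k-o(1)\gtrsim1.
\]

(d) Consider $\Gamma:=\max_{j\in\F_\ell}S_{ij}-\max_{k\notin\F_\ell}S_{ik}$. If $j$ and $k$ attain the two maxima, then
\[
e^{-2t}\dot\Gamma=b(\mu_i,z_j-z_k)+b(z_i,\mu_j-\mu_k).
\]
Suppose that $\Gamma(t)\geq A$, for a constant $A>0$ to be chosen. Then $j$ maximizes $S_{ij}$ over all of $[n]$, so $b(z_i,\mu_k)\leq b(z_i,z_j)$. As $\mu_j-z_j\to0$ by (b), the second term is at least $-o(1)$. Moreover $\|\mu_i-v\|\leq Ce^{-A}+o(1)$, so by (c) the first term is at least $c-Ce^{-A}-o(1)$. Here $c$ and $C$ do not depend on $A$.

We can therefore fix $A$ and $t_1$ such that $\dot\Gamma\geq\frac c2e^{2t}$ whenever $t\geq t_1$ and $\Gamma\geq A$. If $\Gamma$ exceeded $A$ after time $t_1$, it would tend to $+\infty$. Then $\mu_i\to v$ and $z_i\to v$, contrary to $i\notin\F_\ell$. So $\Gamma\leq A$ for $t\geq t_1$, which gives $\max_{k\notin\F_\ell}P_{ik}\geq e^{-A}/n$.
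\end{proof}

\subsection{Results about coalitions}
Our aim here is the following.

\begin{proposition}\label{p:coal}
For almost every initial sequence, every coalition contains a leader.
\end{proposition}

We first describe the coalitions that are minimal for inclusion.

\begin{lemma}\label{l:min}
If $L$ is a minimal coalition, then $D_{ij}(t)\to0$ for all $i,j\in L$.
\end{lemma}

\begin{proof}
For $i\in L$, the ratio $P_{ij}/P_{ii}=e^{a_j-a_i-D_{ij}}$ is negligible if $j\notin L$, and bounded if $j\in L$ by Lemma~\ref{l:id}. Hence $P_{ii}\geq c$, and
\begin{equation}\label{e:PD}
ce^{-D_{ij}}\leq P_{ij}\leq Ce^{-D_{ij}},\qquad i,j\in L.
\end{equation}
For $i,j\in L$, write $i\sim j$ if $P_i-P_j\in L^2(0,+\infty)$. This is an equivalence relation. If $i\not\sim j$, then $D_{ij}\to+\infty$ by \eqref{e:D}. If $i\sim j$, then $P_{ij}-P_{jj}\to0$ along a sequence of times tending to infinity. By \eqref{e:PD}, $D_{ij}$ is bounded along this sequence, hence bounded by monotonicity.

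Suppose that there are at least two classes, and let $\delta:=\min\{D_{ij}\colon i,j\in L,\ i\not\sim j\}$. Then $\delta\to+\infty$. For $i\not\sim j$ and large $t$, \eqref{e:closed} and \eqref{e:PD} give $\sum_kP_{ik}D_{ik}\leq C$ and
\[
\sum_kP_{ik}D_{jk}\geq\delta\sum_{k\sim i}P_{ik}-C\geq\delta\big(1-Ce^{-\delta}-Ce^{-ce^t}\big)-C\geq\delta-C.
\]
In the last step we used $\delta=O(e^{2t})$. The same bounds hold with $i$ and $j$ exchanged, so \eqref{e:D} gives $\dot\delta\geq2\delta-C$. Since $\delta\to+\infty$, we get $\delta\gtrsim e^{2t}$. But $S_{ii}-S_{ij}=D_{ij}+O(1)$ for $i,j\in L$, so each class is a coalition. This contradicts minimality.

There is thus a single class, and $P_{ij}\geq c$ for all $i,j\in L$. Consequently
\[
2|D_{ij}|=\Big|\log\frac{P_{ii}P_{jj}}{P_{ji}P_{ij}}\Big|\leq C\|P_i-P_j\|.
\]
So $D_{ij}$ is square integrable. Being monotone, it tends to $0$.
\end{proof}

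If $B\succ0$ and the initial tokens are distinct, then $D_{ij}(t)\geq D_{ij}(0)>0$ for $i\neq j$, and Lemma~\ref{l:min} already shows that minimal coalitions are singletons. For other $B$, ties can persist, and we must show that they are exceptional.

\begin{proof}[Proof of Proposition~\ref{p:coal}]
Fix $L\subset[n]$ containing two distinct indices $i_0,j_0$. It suffices to show that the initial sequences for which $L$ is a minimal coalition form a null set.
\smallskip

\noindent\textbf{Step 1. The reduced system.}
Put $\rho:=(a_i-a_{i_0})_{i\in L}$ and $D:=(D_{ij})_{i,j\in L}$, both viewed as Euclidean vectors. For $i,j,k\in L$, define the smooth functions of $(\rho,D)$
\begin{gather*}
\hat P_{ik}:=\frac{e^{\rho_k-D_{ik}}}{\sum_{l\in L}e^{\rho_l-D_{il}}},\qquad
G_{ij}:=\sum_{k\in L}(\hat P_{ik}-\hat P_{jk})(D_{jk}-D_{ik}),\\
F_i:=\sum_{k\in L}\Big(\hat P_{ik}(\rho_k-D_{ik})-\hat P_{i_0k}(\rho_k-D_{i_0k})\Big).
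\end{gather*}
Note that $\hat P_{ik}=P_{ik}/\sum_{l\in L}P_{il}$. Under \eqref{e:closed}, Lemma~\ref{l:id} therefore gives
\begin{equation}\label{e:red}
\|\dot\rho-\rho-F(\rho,D)\|+\|\dot D-G(\rho,D)\|\leq\varepsilon(t),
\end{equation}
with $\varepsilon$ negligible. When $D=0$, all rows of $\hat P$ coincide. Hence $F(\rho,0)=0$, and $G=O(\|D\|^2)$ locally uniformly in $\rho$.

If $L$ is a minimal coalition, then $\rho$ is bounded and $D\to0$, so $\dot\rho-\rho\to0$. Boundedness gives $\rho(t)=-\int_t^{+\infty}e^{t-s}(\dot\rho-\rho)(s)\diff s$. Thus $\rho\to0$ as well.

Let $\Lambda:=1+\|\partial_DF(0,0)\|$, $\kappa:=4\Lambda$ and $\theta:=1/(2+2\kappa)$. Since $\partial_\rho F$, $\partial_\rho G$ and $\partial_DG$ vanish at $(0,0)$, there is a closed ball $N$ centered at $(0,0)$ on which their norms are at most $\theta$ and $\|\partial_DF\|\leq\Lambda$. For an integer $M\geq1$, let $E_M$ be the compact set of initial sequences in $\mathbb B_M$ such that, for all $t\geq M$,
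\[
(\rho,D)(t)\in N\qquad\text{and}\qquad S_{ii}(t)-S_{ik}(t)\geq e^t/M\quad(i\in L,\ k\notin L).
\]
Every initial sequence for which $L$ is a minimal coalition lies in some $E_M$. We fix $M$ and show that $|E_M|=0$. On $E_M$, inequality \eqref{e:red} holds for $t\geq M$ with one common negligible function $\varepsilon>0$.
\smallskip

\noindent\textbf{Step 2. $D$ almost determines $\rho$.}
Take two trajectories starting in $E_M$, with reduced variables $(\rho,D)$ and $(\rho',D')$. Set $u:=\|\rho-\rho'\|$ and $q:=\|D-D'\|$. For $t\geq M$,
\[
\dot u\geq(1-\theta)u-\Lambda q-2\varepsilon,\qquad\dot q\leq\theta(u+q)+2\varepsilon.
\]
By the choice of the constants, $\phi:=u-\kappa q$ satisfies $\dot\phi\geq\frac12\phi-2(1+\kappa)\varepsilon$. Since $\phi$ is bounded, integration gives
\begin{equation}\label{e:graph}
u(T)\leq\kappa q(T)+\varepsilon_T\quad\text{for }T\geq M,\qquad\varepsilon_T:=2(1+\kappa)\int_T^{+\infty}\varepsilon(t)\diff t.
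\end{equation}

\noindent\textbf{Step 3. The image of $E_M$ is thin.}
On $(\R^d)^n$ use the coordinates $x_{i_0}$ and $y_k:=x_k-x_{i_0}$ for $k\neq i_0$. This change of variables preserves volume, and all coordinates are bounded by $2Me^T$ on $\Phi_T(E_M)$.

Two points $X,X'\in\Phi_T(E_M)$ with the same $(y_k)$ have the same $D$. By \eqref{e:graph},
\[
|\langle By_{j_0},x_{i_0}-x'_{i_0}\rangle|=|\rho_{j_0}-\rho'_{j_0}|\leq\varepsilon_T.
\]
So for fixed $(y_k)$ with $\|By_{j_0}\|\geq\sqrt{\varepsilon_T}$, the coordinate $x_{i_0}$ is confined to a slab of width $\sqrt{\varepsilon_T}$. Since $B\neq0$, the opposite condition $\|By_{j_0}\|<\sqrt{\varepsilon_T}$ confines $y_{j_0}$ to a slab of width $C\sqrt{\varepsilon_T}$. By Fubini's theorem,
\[
|\Phi_T(E_M)|\leq Ce^{ndT}\sqrt{\varepsilon_T}.
\]
This is negligible, so $|E_M|=0$ by Proposition~\ref{p:vol}(b).
\end{proof}

\section{Proofs of Theorems~\ref{t:main} and~\ref{t:class}}\label{s:proof}

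\subsection{Every token follows a leader}

\begin{proposition}\label{p:full}
Almost every initial sequence belongs to some $\Omega_\sigma$.
\end{proposition}

\begin{proof}
Fix an initial sequence for which the conclusions of Propositions~\ref{p:vol}(a) and~\ref{p:coal} hold. Let $\F$ be the union of the sets $\F_\ell$ over all leaders $\ell$; at this stage it could be empty. Put $U:=[n]\setminus\F$. If $U=\emptyset$, then Lemma~\ref{l:leader}(b) shows that setting $\sigma(i):=\ell$ for $i\in\F_\ell$ defines an assignment with $P-\Pi_\sigma$ negligible.

We assume that $U\neq\emptyset$ and construct a coalition inside $U$. It contains a leader by Proposition~\ref{p:coal}. This is a contradiction, because leaders belong to $\F$.
\smallskip

\noindent\textbf{Step 1. $U$ pays little attention to $\F$.}
For $i\in U$, any leader $\ell$ and large $t$, Lemma~\ref{l:leader}(c) and (d) give
\[
\Theta\geq\sum_{j\in\F_\ell}\sum_{k\notin\F_\ell}P_{ij}P_{ik}D_{jk}\geq ce^{2t}\sum_{j\in\F_\ell}P_{ij}.
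\]
Hence the function
\[
f:=1+e^{2t}\sum_{i\in U}\sum_{j\in\F}P_{ij}
\]
satisfies $\int_0^Tf=O(T)$, and Lemma~\ref{l:ode} applies to it.
\smallskip

\noindent\textbf{Step 2. The candidate coalition.}
Let $\alpha:=\max_{i\in U}\alpha_i$, and set
\[
r_j:=\alpha e^{2t}-a_j\quad(j\in[n]),\qquad r_*:=\min_{i\in U}r_i.
\]
By Lemma~\ref{l:level}, $r_*\geq-\frac12\log n$ and $r_*=o(e^{2t})$. Equation \eqref{e:a} becomes
\begin{equation}\label{e:r}
\dot r_i=r_i+\sum_jP_{ij}(r_j+D_{ij}).
\end{equation}
We have $D_{ij}\geq-C$. Also $r_j\geq r_*$ for $j\in U$, and $r_j\geq r_*-Ce^{2t}$ for $j\in\F$. Therefore
\[
\dot r_i\geq r_i+r_*-Cf,\qquad i\in U.
\]
This has two consequences. First, $\dot r_*\geq2r_*-Cf$, so Lemma~\ref{l:ode} gives $r_*\leq C\tilde f=O(t)$. Second, $\dot r_i\geq r_i-Cf$ for each $i\in U$, so either $r_i\gtrsim e^t$ or $r_i=O(t)$. Define
\[
L:=\{i\in U\colon r_i=O(t)\}.
\]
This set is nonempty because $r_*=O(t)$. By \eqref{e:S},
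\begin{equation}\label{e:LU}
S_{ii}-S_{ik}=r_k-r_i+D_{ik}\gtrsim e^t,\qquad i\in L,\ k\in U\setminus L.
\end{equation}

\noindent\textbf{Step 3. $L$ is separated from $\F$.}
Let $\ell$ be any leader, and set
\[
h_j:=2\alpha e^{2t}-e^tb(x_j,v_\ell)\quad(j\in[n]),\qquad h_*:=\min_{i\in L}h_i.
\]
Then $h_j=O(e^{2t})$ and $\dot h_i=h_i+\sum_jP_{ij}h_j$. By \eqref{e:LU} and the definition of $f$, we obtain $\dot h_*\geq2h_*-Cf$. By Lemma~\ref{l:ode}(b), either $h_*\gtrsim e^{2t}$ or $h_*\leq C\tilde f$.

We rule out the second alternative. By Lemma~\ref{l:ode}(a), there are times $t_m\to+\infty$ along which $f$ and $\tilde f$ are bounded. If $h_*\leq C\tilde f$, then at each such time some $i\in L$ has $h_i\leq C$. Since $x_\ell-e^tv_\ell$ is negligible, at that time
\[
S_{i\ell}\geq2\alpha e^{2t_m}-C.
\]
On the other hand, for every $k\in U$,
\[
S_{ik}=2\alpha e^{2t_m}-r_i-r_k-D_{ik}\leq2\alpha e^{2t_m}+C.
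\]
Thus $\sum_{k\in U}P_{ik}\leq CP_{i\ell}$, whence $\sum_{j\in\F}P_{ij}\geq c$, with constants independent of $m$. This gives $f(t_m)\geq ce^{2t_m}$, contradicting the choice of $t_m$.

So $h_*\gtrsim e^{2t}$. For $j\in\F_\ell$ we have $x_j=e^tv_\ell+o(e^t)$, and hence
\begin{equation}\label{e:LF}
S_{ii}-S_{ij}=h_i-2r_i+o(e^{2t})\gtrsim e^{2t},\qquad i\in L,\ j\in\F_\ell.
\end{equation}

\noindent\textbf{Step 4. Conclusion.}
By \eqref{e:LU} and \eqref{e:LF}, the set $L$ satisfies \eqref{e:closed}. For $i\in L$, the terms with $j\notin L$ in \eqref{e:r} are then negligible, and the others are bounded below. So $\dot r_i\geq r_i-C$. Since $r_i=O(t)$, this forces $r_i\leq C$. Thus $a_i-a_j=r_j-r_i$ is bounded for $i,j\in L$, and $L\subset U$ is a coalition.
\end{proof}

\subsection{The asymptotic expansion}
It remains to analyze a single set $\Omega_\sigma$. There the dynamics are a negligible perturbation of a linear system, and we use variation of constants.

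\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:class}]
The union of the $\Omega_\sigma$ has full measure by Proposition~\ref{p:full}. Fix $\sigma$ and write $\Pi=\Pi_\sigma$. Since $\Pi^2=\Pi$, we have $e^{t\Pi}=I_n+(e^t-1)\Pi$, that is,
\begin{equation}\label{e:lin}
(e^{t\Pi}W)_i=e^tw_{\sigma(i)}+w_i-w_{\sigma(i)}.
\end{equation}
Let $P[X]$ be the self-attention matrix of a sequence $X$. The curve $Y(t):=e^{-t\Pi}X(t)$ solves
\begin{equation}\label{e:Y}
\dot Y=\mathcal R(t,Y):=e^{-t\Pi}\big(P[e^{t\Pi}Y]-\Pi\big)e^{t\Pi}Y.
\end{equation}

\noindent\textbf{Step 1. The limit exists and lies in $\mathcal A_\sigma$.}
Let $X(0)\in\Omega_\sigma$. Then $\dot Y$ is negligible, so $Y(t)$ has a limit $W$ and $X(t)-e^{t\Pi}W$ is negligible. By \eqref{e:lin}, this is \eqref{e:exp}.

Each fixed point $\ell$ of $\sigma$ is a leader, with $v_\ell=w_\ell$. Let $k\neq\ell$. If $\sigma(k)=\ell$, then $x_\ell-x_k\to w_\ell-w_k$, and \eqref{e:adm} follows from Lemma~\ref{l:leader}(a). If $\sigma(k)=k$, then $k\notin\F_\ell$ by Lemma~\ref{l:leader}(b), and \eqref{e:adm} follows from Lemma~\ref{l:leader}(c). Hence $W\in\mathcal A_\sigma$.

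By \eqref{e:exp}, $\K$ is the convex hull of the points $w_\ell$ with $\sigma(\ell)=\ell$. By \eqref{e:adm}, these points are distinct, and $w_\ell$ is the unique maximizer of $b(w_\ell,\cdot)$ on $\K$. So they are exactly the vertices. Condition \eqref{e:adm} also gives $w_i\neq w_{\sigma(i)}$ for $i\neq\sigma(i)$.
\smallskip

\noindent\textbf{Step 2. Solving near a point of $\mathcal A_\sigma$.}
Fix $W^*\in\mathcal A_\sigma$ and a closed ball $N\subset\mathcal A_\sigma$ centered at $W^*$. Let $N'$ be the concentric open ball of half the radius. Consider $X=e^{t\Pi}W$ with $W\in N$, and let $\ell=\sigma(i)$ and $k\neq\ell$. By \eqref{e:lin},
\[
S_{i\ell}-S_{ik}=
\begin{cases}
e^t\,b(w_\ell,w_\ell-w_k)+O(1)&\text{if }\sigma(k)=\ell,\\
e^{2t}\,b(w_\ell,w_\ell-w_{\sigma(k)})+O(e^t)&\text{if }\sigma(k)\neq\ell.
\end{cases}
\]
So $P[e^{t\Pi}W]-\Pi$ is negligible, uniformly on $N$. The same holds for its differential in $W$, because $\mathrm dP_{ij}=\sum_{k\neq j}P_{ij}P_{ik}(\mathrm dS_{ij}-\mathrm dS_{ik})$. Hence $\|\mathcal R(t,\cdot)\|_{C^1(N)}$ is negligible.

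For large $T$, a solution of \eqref{e:Y} with $Y(T)\in N'$ therefore stays in $N$ and converges to a limit $\Psi_T(Y(T))$. By Gr\"onwall's inequality for the variational equation, the maps $Y(T)\mapsto Y(t)$ converge in $C^1(N')$ as $t\to+\infty$, and
\[
\|\Psi_T-\mathrm{id}\|_{C^1(N')}\to0\qquad\text{as }T\to+\infty.
\]
For large $T$, the map $\Psi_T$ is thus a $C^1$ diffeomorphism from $N'$ onto an open set containing $W^*$.
\smallskip

\noindent\textbf{Step 3. Conclusion.}
By Step 2, for large $T$ the open set $O_T:=\Phi_T^{-1}(e^{T\Pi}N')$ is contained in $\Omega_\sigma$. On $O_T$, the map $X(0)\mapsto W$ equals the diffeomorphism $\Psi_T\circ e^{-T\Pi}\circ\Phi_T$, whose image contains $W^*$. So every point of $\mathcal A_\sigma$ is attained.

Conversely, any $X(0)\in\Omega_\sigma$ with limit $W^*$ lies in $O_T$ for all large $T$. Together with Step 1, this shows that $\Omega_\sigma$ is open and that $X(0)\mapsto W$ is an injective local diffeomorphism. Both theorems follow.
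\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:count}]
We claim that $\mathcal A_\sigma\neq\emptyset$ if and only if there are $m$ points $v_1,\dots,v_m$ outside $\ker B$ such that
\begin{equation}\label{e:strict}
b(v_j,v_j-v_k)>0\qquad\text{for }j\neq k.
\end{equation}
Necessity follows from \eqref{e:adm} and $n\geq2$. For sufficiency, place the fixed points of $\sigma$ at these points, and take $w_k=w_\ell-Bw_\ell$ when $\sigma(k)=\ell\neq k$. In particular $m=1$ is always possible. By Theorem~\ref{t:class}, it remains to decide when \eqref{e:strict} can hold with $m\geq2$.

Adding two of these inequalities gives $b(v_j-v_k,v_j-v_k)>0$, which proves (i). In case (ii), $b(x,y)=\varphi(x)\varphi(y)$ for a nonzero linear form $\varphi$. Then \eqref{e:strict} says that the numbers $\varphi(v_j)$ have pairwise opposite signs, which is possible exactly when $m\leq2$.

In case (iii), $B$ has a positive eigenvalue and rank at least two. So there is a plane on which $b(x,x)$ reads $s_1^2+s_2^2$ or $s_1^2-s_2^2$ in suitable coordinates. Take $v_j=(\sin\tau_j,\cos\tau_j)$ or $v_j=(\sinh\tau_j,\cosh\tau_j)$ respectively, with distinct $\tau_j\in(0,1)$. The left side of \eqref{e:strict} is then $1-\cos(\tau_j-\tau_k)$ or $\cosh(\tau_j-\tau_k)-1$, which is positive.
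\end{proof}

\section{Proof of Proposition~\ref{p:cycle}}\label{s:cycle}

Identify $\R^4$ with $\mathbb C^2$, and take $b=\beta b_0$, where $\beta>0$ is large and
\[
b_0\big((p,q),(p',q')\big):=\operatorname{Re}\big(e^{-\mathrm i\pi/4}\,\bar pp'+\bar qq'\big).
\]
The quadratic form of $b_0$ is $|p|^2/\sqrt2+|q|^2$, so $B+B^\top\succ0$. With $\zeta:=e^{\mathrm i\pi/5}$, the initial tokens are
\[
\xi_k:=(\zeta^{2k},4\zeta^k)\quad(k\in[10]),\qquad\xi_{11}:=(\tfrac12,0).
\]
The map $(p,q)\mapsto(p,-q)$ preserves $b$, permutes the first ten tokens and fixes the last one. By uniqueness, $z_{11}(t)=(p(t),0)$. Since the convex hull shrinks, $|p(t)|\leq1$. In this proof, $o(1)$ refers to $\beta\to+\infty$ and is uniform in $t\geq0$.
\smallskip

\noindent\textbf{Step 1. The first ten tokens barely move.}
For distinct $j,k\in[10]$ and $|p|\leq1$,
\[
b_0(\xi_k,\xi_k-\xi_j)\geq16(1-\cos36^\circ)-2>1,\qquad b_0\big(\xi_k,\xi_k-(p,0)\big)\geq14.
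\]
As long as these ten tokens stay within a small fixed distance of their initial positions, we therefore have $\|\dot z_k\|\leq C\exp(-\beta e^{2t}/2)$, with $C$ independent of $\beta$. The integral of this bound is $o(1)$. By continuity, $z_k(t)=\xi_k+o(1)$ for $k\in[10]$.
\smallskip

\noindent\textbf{Step 2. The last token rotates.}
Consider a time at which $|p|\geq1/20$, and write $\bar p\zeta^{2k}=|p|e^{\mathrm i\phi_k}$. Then
\[
b_0(z_{11},z_k)=|p|\cos(\phi_k-45^\circ)+o(1)\quad(k\in[10]),\qquad b_0(z_{11},z_{11})\leq|p|\cos45^\circ.
\]
The points $\zeta^{2k}$ form a regular pentagon, so some $\phi_k$ is within $36^\circ$ of $45^\circ$. Since $\cos36^\circ>\cos40^\circ>\cos45^\circ$, all but $o(1)$ of the attention of the last token goes to indices $k\in[10]$ with $\phi_k\in[5^\circ,85^\circ]$. By \eqref{e:z}, the real and imaginary parts of $\bar p(\dot p+p)/|p|$ are then both at least $\sin5^\circ-o(1)$, which exceeds $1/15$ for large $\beta$. In polar coordinates,
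\[
\frac{\diff}{\diff t}|p|\geq\frac1{15}-|p|,\qquad|p|\,\frac{\diff}{\diff t}\arg p\geq\frac1{15}.
\]
The first inequality keeps $|p|$ above $1/20$ for all time. The second shows that $\arg p(t)\to+\infty$. Hence $p(t)$ does not converge.\qed

\part{Discussion and open questions}

\section{Outlook}

\subsection{Beyond symmetric $Q^\top K$}
The input in Proposition~\ref{p:cycle} is invariant under a reflection, so the example leaves open whether Theorem~\ref{t:main} holds for non-symmetric $B$. Our proof uses symmetry in Lemmas~\ref{l:id} and~\ref{l:level}, and we know of no substitute for these monotonicity properties.

\subsection{Exceptional and typical inputs}
When $B$ is symmetric but not definite, we have not proved that tokens converge for every input; Proposition~\ref{p:all} only locates their accumulation points. Also, the constants in Theorem~\ref{t:main} depend on the input. For random tokens, it would be useful to estimate the time at which leaders appear, and the probabilities of the sets $\Omega_\sigma$. By Corollary~\ref{c:count}, an explanation of the small number of clusters seen in experiments has to come from such estimates.

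\subsection{Other value matrices}
For general $V$, the last term of \eqref{e:div} becomes $P_{ii}\,b(V(x_i-\sum_jP_{ij}x_j),x_i)$, to which our entropy bound does not apply. Controlling this term would be a first step toward generic versions of \cite[Theorems 4.2 and 5.2]{GLPR23}.

\begin{thebibliography}{CRMB24}

\bibitem[AFZ25]{AFZ25} A.~Alcalde, G.~Fantuzzi and E.~Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. \emph{SIAM J. Math. Data Sci.}, 2025. arXiv:2407.01602.

\bibitem[AGR26]{AGR26} A.~Alcalde, B.~Geshkovski and D.~Ruiz-Balet. Attention's forward pass and Frank-Wolfe. In \emph{International Conference on Machine Learning}, 2026. arXiv:2508.09628.

\bibitem[CACP25]{CACP25} V.~Castin, P.~Ablin, J.~A.~Carrillo and G.~Peyr\'e. A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322, 2025.

\bibitem[CRMB24]{CRMB24} C.~Criscitiello, Q.~Rebjock, A.~D.~McRae and N.~Boumal. Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273, 2024.

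\bibitem[GH95]{GH95} A.~Gaunersdorfer and J.~Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games Econom. Behav.}, 11:279--303, 1995.

\bibitem[GLPR23]{GLPR23} B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy and P.~Rigollet. The emergence of clusters in self-attention dynamics. In \emph{Advances in Neural Information Processing Systems}, 2023. Statement numbers refer to arXiv:2305.05465.

\bibitem[GLPR25]{GLPR25} B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy and P.~Rigollet. A mathematical perspective on Transformers. \emph{Bull. Amer. Math. Soc.}, 62, 2025.

\bibitem[P$^+$25]{P25} D.-T.~Pham, A.~Nguyen The, V.-H.~Tran, N.-P.~Chung, X.~T.~Tong, T.~M.~Nguyen and T.~N.~Vo. Dynamical properties of tokens in self-attention and effects of positional encoding. In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2512.03058.

\bibitem[Ran01]{R01} A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.}, 42:161--168, 2001.

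\bibitem[SABP22]{SABP22} M.~E.~Sander, P.~Ablin, M.~Blondel and G.~Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. In \emph{International Conference on Artificial Intelligence and Statistics}, 2022.

\bibitem[Sha64]{Sh64} L.~S.~Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964.

\bibitem[Shu87]{S87} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem[V$^+$17]{V17} A.~Vaswani et al. Attention is all you need. In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\end{document}
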